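# Nearly optimal nonadaptive bounds for dense hidden hypergraphs and threshold-type tests

Claude

*Autonomous unpublished manuscript*

**Keywords:** Threshold group testing; Nonadaptive algorithms; Graph search; Lower bounds

## Abstract

A threshold test without gap asks whether a pool contains an edge of a hidden complete hypergraph. We determine the nonadaptive test complexity, up to a power of $\log d$, when the complete hypergraph is replaced by an arbitrary dense one. Fix $u\ge2$ and $\alpha>0$. Let $H$ be a $u$-uniform hypergraph with $d$ vertices, and let $m(H)$ be the least number of edges in which two distinct copies of $H$ differ. For large $d$, $n\ge d^{8u+16}$ items and at most $e$ erroneous outcomes, we prove the following.

1. If $H$ has at least $\alpha d^u$ edges, the least number of tests that reconstruct every hidden copy of $H$ is $(d\log n+e)\,d^u/m(H)$, up to a factor $O(\log^{4u+3}d)$.
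2. For graphs whose maximum degree is at most a constant times the average degree, the formula holds at every density, with $d^u$ replaced by the number of edges.
3. The formula extends to dense test rules with a gap, where some outcomes are arbitrary.

The main contribution is the lower bound, which holds for all designs and needs no assumption on how the differing edges are arranged.

## 1. Introduction

Group testing seeks a small set $P$ of positives in a set $N$ of $n$ items by testing subsets of $N$, called pools. In the laboratory one would like to choose all pools in advance and to tolerate some wrong outcomes. We therefore consider nonadaptive algorithms that succeed on every input in the presence of at most $e$ errors.

In Damaschke's threshold model [7], a pool is positive if it has at least $u$ positives and negative if it has at most $l$. Otherwise its outcome is arbitrary. The number $g=u-l-1$ is the gap. Chen and Fu [4] observed that for $g=0$ this is a graph search problem: a pool is positive exactly when it contains an edge of the complete $u$-uniform hypergraph on $P$. They showed that a disjunct matrix with $O((e+1)d^{u+1}\log n)$ rows reconstructs any hidden $u$-uniform hypergraph with at most $d$ vertices, and they extended the method to positive gaps.

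For thresholds this bound is generally far from optimal. With $u$ fixed, Cheraghchi [5] obtained $O(d^{g+2}\log d\log(n/d))$ tests and an almost matching lower bound. Decoding was improved in [3], and random positive sets are treated in [6]. For hidden graphs, Alon and Asodi [1] showed that cliques cost $d^2\log n$ tests and stars cost $d^3\log n$, up to logarithmic factors. They also gave some bounds for general graphs. Hidden matchings are studied in [2].

Thus a complete hypergraph is much easier to find than the general bound of [4] suggests. We ask which property makes it easy, and what happens when a test responds to some other collection of $u$-sets of positives. For dense hypergraphs the answer depends on a single number, the distance $m(H)$ from $H$ to its nearest other copy. For fixed $u$ and density, large $d$ and $n\ge d^{8u+16}$, we prove that the optimal number of tests is

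$$
\frac{(d\log n+e)\,d^u}{m(H)} \tag{1}
$$

up to a factor $O(\log^{4u+3}d)$. It follows that almost every hypergraph is as easy as the threshold model, with about $d^2\log n$ tests when $e=0$. On the other hand, deleting one edge from the complete hypergraph raises the cost to about $d^{u+1}\log n$, and every exponent between $2$ and $u+1$ occurs.

The upper bound in (1) is the standard probabilistic argument, of the kind used in [1], and we claim no novelty for it. The difficulty is the factor $d\log n$ in the lower bound. Arguments based on cover-free families [1,5,14] fix a few vertices that meet all the edges in which two candidates differ. They then use the other vertices to make the distinguishing pools positive for both candidates. This fails when the differing edges run through all vertices, since a vertex used to spoil some pools creates new distinguishing pools. We give a randomized embedding procedure that brings the number of such pools down to exactly zero.

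Some hypothesis on $H$ is needed. A star has $m(H)=2$ and $d-1$ edges, so its cost $d^3\log n$ shows that $d^u$ in (1) cannot always be replaced by the number of edges. We prove that this replacement is valid for nearly regular graphs. We do not settle other sparse hypergraphs or growing $u$. Our upper bounds are existential and come with no efficient decoder.

Section 2 collects definitions and tools. Section 3 proves the embedding theorem and applies it to hidden hypergraphs. Section 4 treats tests with a gap.

## 2. Preliminaries

A *$u$-hypergraph* $H$ is a family of $u$-sets, called edges. As in [4], $\|H\|$ is the number of edges and $|H|$ is the number of vertices lying in an edge. A *copy* of $H$ is its image under an injection of these vertices into $N$. A pool is positive for a copy if and only if it contains an edge of that copy. For $n\ge 2|H|$ put

$$
m(H)=\min\{\|H_1\triangle H_2\| : H_1,H_2\text{ are distinct copies of }H\}.
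$$

A nonadaptive algorithm is a list of pools, with repetitions allowed. A pool *separates* two copies if it is positive for exactly one of them. The algorithm reconstructs every copy despite $e$ errors if and only if every two distinct copies are separated by at least $2e+1$ pools. Let $t(n,H,e)$ be the least length of such a list.

Throughout, $u\ge2$ is fixed, $d$ is sufficiently large in terms of the fixed parameters, and $n\ge d^{8u+16}$. Positive constants $c,C$ and implied constants depend only on the fixed parameters. Put

$$
\kappa=\left\lfloor\frac{\ln n}{8(u+2)\ln d}\right\rfloor .
$$

Then $\kappa\ge1$ and $\kappa=\Theta(\ln n/\ln d)$.

**Lemma 2.1.** *Suppose that a random pool separates each of at most $n^{2d}$ given pairs with probability at least $\delta$. Then some list of $\lceil(17d\ln n+4e+2)/\delta\rceil$ pools separates each pair at least $2e+1$ times.*

**Proof.** Take that number $t$ of independent pools. By Chernoff's bound, a given pair is separated fewer than $t\delta/2$ times with probability at most $\exp(-t\delta/8)<n^{-2d}$. Also $t\delta/2\ge2e+1$. ■

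The next lemma is the "own subset" argument from the theory of cover-free families [10,13].

**Lemma 2.2.** *Let $t\le d^{u+1}\kappa$ pools be given. There are at most $n^{1/8}$ sets of at most $\kappa$ pools. Moreover, there is $N'\subseteq N$ with $|N'|\ge n/2$ such that any $\kappa$ or fewer pools with a common item in $N'$ have at least $\sqrt n$ common items in $N'$.*

**Proof.** The number of sets is at most $(3d^{u+1})^\kappa\le d^{(u+2)\kappa}\le n^{1/8}$. Start with $N'=N$. Whenever one of these sets has at least one but fewer than $\sqrt n$ common items in $N'$, delete those items. Each set causes a deletion at most once, so at most $n^{5/8}\le n/2$ items are lost. ■

We also use Janson's inequality [11, Section 2.2] in the following form. Let $G$ be a graph of maximum degree at most $\Delta$, and select its vertices independently with probability $q$. Then

$$
\Pr(\text{no edge of }G\text{ is selected})\le\exp\left(-\frac{\|G\|q^2}{1+2\Delta q}\right). \tag{2}
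$$

## 3. The case without gap

Let $H_1,H_2,D$ be $u$-hypergraphs on a set $V$, and suppose that some vertices of $V$ have been placed on items of $N$. A pool *contains* a set of vertices if all of them have been placed on items of the pool. A pool is *masked* if it contains an edge of $H_1$ and an edge of $H_2$. It is *exposed* if it contains an edge of $D$ and is not masked. A masked pool stays masked when further vertices are placed.

When $D=H_1\triangle H_2$, every pool separating the images of $H_1$ and $H_2$ is exposed. Our lower bounds for dense hypergraphs therefore follow from the next theorem.

**Theorem 3.1.** *Fix $u\ge2$ and $\alpha>0$, let $d$ be large, and let $n\ge d^{8u+16}$. Suppose that $|V|\le2d$, that $\|H_1\|,\|H_2\|\ge\alpha d^u$, and that $\|D\|=m\ge1$. Let $t$ pools be given.*

(a) *If $t\le c\,d^{u+1}\ln n/(m\ln^{4u+3}d)$, some injection $V\to N$ leaves no pool exposed.*

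(b) *For every $t$, some injection $V\to N$ leaves at most $Ctm(\ln d/d)^u$ pools exposed.*

We first set the parameters for the proof. Let $\beta=\alpha/(2\cdot3^u)$ and $\varepsilon=\beta/u$. Since $\alpha\le2^u/u!\le2$, we have $\varepsilon<1/2$. Choose an integer $\theta=\Theta(\ln d)$ such that

$$
\theta\ge(u+2)\ln d,\qquad (1-\beta)^{\lfloor\theta/u\rfloor}\le d^{-u-2}.
$$

Add isolated vertices to $V$ so that $|V|=\theta J$ for an integer $J$ and $2d\le|V|\le3d$. Put

$$
K=\left\lfloor\frac{\varepsilon J}{2}\right\rfloor,\qquad p=\frac{4\theta}{K},\qquad \gamma=\frac{4u\theta}{J},\qquad x=\theta^2p+\theta\gamma .
$$

Thus $K=\Theta(d/\theta)$ and $x=O(\theta^4/d)$.

**Lemma 3.2.** *Draw $\theta$ vertices in sequence. Suppose that each, conditionally on the past, is uniform on a set of at least $(1-\varepsilon)|V|$ vertices. With probability at least $1-2d^{-u-2}$, the drawn set includes an edge of $H_1$ and an edge of $H_2$.*

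**Proof.** Independent uniform draws of $u$ vertices from $V$ form an edge of $H_i$ with probability at least $\alpha/3^u=2\beta$. Each of our draws is within total variation distance $\varepsilon$ of a uniform one. Hence, given the past, $u$ consecutive draws form an edge of $H_i$ with probability at least $2\beta-u\varepsilon=\beta$. Apply this to $\lfloor\theta/u\rfloor$ disjoint runs, for $i=1,2$. ■

**Proof of Theorem 3.1(b).** Take a uniformly random injection, and condition on the number $j$ of vertices placed in a given pool. These vertices form a uniform $j$-subset of $V$. If $j<\theta$, it includes an edge of $D$ with probability at most $m(\theta/d)^u$. If $j\ge\theta$, Lemma 3.2 shows that the pool is unmasked with probability at most $2d^{-u-2}\le m(\theta/d)^u$. Sum over the pools. ■

For part (a), we place the vertices in blocks.

**Lemma 3.3.** *The set $V$ has a partition into $J$ blocks of size $\theta$ such that every block includes an edge of $H_1$ and an edge of $H_2$, and*

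$$
\sum_{E\in D}x^{b(E)}\le2m(2x)^u, \tag{3}
$$

*where $b(E)$ is the number of blocks meeting $E$.*

**Proof.** Choose the partition uniformly at random. By Lemma 3.2, the first property fails with probability at most $2Jd^{-u-2}<1/2$.

Reveal the blocks of the vertices of $E$ one at a time. Each vertex falls in the block of an earlier one with conditional probability at most $2u/J\le x$. It contributes a factor $1$ to $x^{b(E)}$ in that case and a factor $x$ otherwise. So the expectation of $x^{b(E)}$ is at most $(2x)^u$. By Markov's inequality, (3) fails with probability at most $1/2$. ■

Fix this partition. If $c$ is small enough, the hypothesis of part (a) gives

$$
t\le d^{u+1}\kappa,\qquad 80\,\theta\,tm(2x)^u<K\kappa . \tag{4}
$$

Let $N'$ be given by Lemma 2.2. The *density* of a pool $T$ is $|T\cap N'|/|N'|$.

**Placing a block.** A pool *touches* a placed block if it contains one of its vertices. For $E\in D$, let $r(E)$ be the current number of unplaced blocks meeting $E$. A pair $(T,E)$ is *open* if $r(E)\ge1$ and $T$ touches every placed block that meets $E$.

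Let $B$ be an unplaced block. A pool $T$ is *sensitive* for $B$ if it is unmasked and there is an open pair $(T,E)$ for which $B$ is the only unplaced block meeting $E$. The *type* of an item is the set of sensitive pools containing it, provided there are at most $\kappa$ of them. All other items have one common type $*$. There are at most $2n^{1/8}$ types.

To *place $B$ from $U\subseteq N'$, starting at $v\in B$*, put $v$ on a uniformly random item $z\in U$. Put the other vertices of $B$ independently on uniformly random items of $U$ having the same type as $z$. For the moment we allow two vertices to share an item. This operation has two properties.

- Each vertex of $B$ is uniformly distributed on $U$.
- If the type of $z$ is not $*$, no pool becomes exposed. Indeed, a newly exposed pool must be sensitive and must touch $B$. It then contains all of $B$, so it is masked.

We use two kinds of moves. A *random move from $U$* chooses $v$ uniformly among all unplaced vertices and places its block from $U$, starting at $v$. Here $v$ and $z$ are independent, and we say that $v$ *arrives* at every pool containing $z$. A *fixed move on $B$* places a specified block $B$ from $N'$, starting anywhere, and records no arrivals.

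After every move, assign each newly exposed pool to a vertex of the new block that it contains. Split the pools assigned to each vertex into as few groups of size at most $\kappa$ as possible. These groups are called *requests*. The pools of a request have at least $\sqrt n$ common items in $N'$. Placing any block from these common items masks all of them.

**Weights.** Initially all pools are *active*. A pool *retires* at the end of the move that brings its $\theta$th arrival, or when Step 1 below retires it. A pool that is unmasked when it retires is a *stray*.

If $T$ is active and has had $a_T$ arrivals, put $x_T=x-\gamma a_T$, so that $x_T\ge\theta^2p+\gamma$. An open pair $(T,E)$ has weight $x_T^{r(E)}$ if $T$ is active, and weight $0$ otherwise. Let $\Phi$ be the total weight of the open pairs. The *load* $\Phi_B$ of an unplaced block $B$ is the total weight of the open pairs whose edge meets $B$.

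A move *completes* an open pair $(T,E)$ if $T$ is active at the start of the move, the move places the last block meeting $E$, and $T$ touches that block. A completed pair has weight $1$ from then on.

The *yield* of a fixed move on $B$ is the total weight, after the move, of the open or completed pairs whose edge meets $B$. A pool $T$ of density at most $p$ touches $B$ with probability at most $\theta p$, which is at most $x_T/\theta$ if $T$ is active. Hence, when all active pools have density at most $p$, we have the following.

> In a fixed move on $B$, the expected new weight of each pair counted in $\Phi_B$ is at most $1/\theta$ times its old weight. $\qquad(5)$

The choice of items of equal type is in the spirit of dependent random choice [9]. Placing endangered vertices early, as in Step 2 below, is familiar from the proof of the blow-up lemma [12].

**Algorithm 1** (*Embedding with no exposed pool*).

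**Step 1.** Make $K$ random moves from $N'$. Then retire every active pool of density greater than $p$.

**Step 2.** Repeat the following while there is a pending request or an unplaced block of load greater than $\kappa/4$. If a request is pending, remove it and make a random move from the common items of its pools in $N'$. Otherwise make a fixed move on a block of load greater than $\kappa/4$. Stop with failure once this step has made $K$ moves.

**Step 3.** Place the remaining blocks in any order by fixed moves, each conditioned on its yield being at most $2\kappa/\theta$. Stop with failure if an unplaced block ever has load greater than $\kappa$.

**Lemma 3.4.** *With probability at least $4/5$, Step 2 ends without failure and with at most $\kappa/2$ strays.*

**Proof.** At most $2K\le\varepsilon J$ blocks are placed in Steps 1 and 2.

We first count strays. Fix a pool $T$. Since $v$ is independent of $z$ in a random move, the successive vertices arriving at $T$ satisfy the hypothesis of Lemma 3.2. If there are fewer than $\theta$ of them, extend the sequence by uniform draws. So the probability that $T$ is unmasked after a $\theta$th arrival is at most $2d^{-u-2}$.

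If $T$ has density greater than $p$, its number of arrivals in Step 1 is binomial with mean at least $4\theta$. This number is below $\theta$ with probability at most $\exp(-\theta)\le d^{-u-2}$. By (4), the expected number of strays is thus at most $3td^{-u-2}\le3\kappa/d$. There are more than $\kappa/2$ strays with probability at most $6/d$.

Next let $S$ be the number of pairs completed so far, and let $h$ be the number of fixed moves so far. We claim that

$$
\Psi=\Phi+S+\kappa h/8
$$

is a supermartingale during Steps 1 and 2. Retirement cannot increase it. By (5), a fixed move decreases $\Phi+S$ in expectation by at least $(1-1/\theta)\kappa/4\ge\kappa/8$.

Consider a random move from $U$ and an open pair $(T,E)$ with $T$ active. Write $r=r(E)$, $y=x_T$ and $\nu=|T\cap U|/|U|$. There are two cases.

- The chosen block meets $E$. This has probability at most $2u/J\le1/2$. Given the block, $T$ touches it with probability at most $\theta\nu$. The new weight is at most $y^{r-1}$ if it does, and the pair disappears otherwise.
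- The chosen block misses $E$. The weight does not increase. With conditional probability $\nu$ there is an arrival at $T$, and the weight falls from $y^r$ to $(y-\gamma)^r$ or to $0$. Since $y\ge\gamma$, the loss is at least $\gamma y^{r-1}$.

The expected change is therefore at most

$$
\frac{2u}{J}\,\theta\nu y^{r-1}-\frac12\,\nu\gamma y^{r-1}=0,
$$

which proves the claim. By (3), the initial value of $\Psi$ is at most $2tm(2x)^u$. So, with probability at least $9/10$, we have $\Psi\le20tm(2x)^u$ when Step 2 ends or fails.

Suppose that this bound holds and that there are at most $\kappa/2$ strays. Consider a move that creates requests, and let $s$ be the number of pairs it completes. Its item $z$ has type $*$, so it lies in more than $\kappa$ sensitive pools. A sensitive pool is either a stray or active, and each active one touching the block gives a completed pair. It follows that $s>\kappa/2$ and that at most $s+\kappa/2$ pools become exposed. The move therefore creates at most

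$$
\theta+\frac{s+\kappa/2}{\kappa}\le\frac{4\theta s}{\kappa}
$$

requests. By (4), the number of moves in Step 2 is at most

$$
\frac{4\theta S}{\kappa}+h\le\frac{4\theta\Psi}{\kappa}\le\frac{80\,\theta\,tm(2x)^u}{\kappa}<K.
$$

So Step 2 does not fail. Finally, $1/10+6/d\le1/5$. ■

**Lemma 3.5.** *Suppose that Step 2 ends without failure and with at most $\kappa/2$ strays. Then Step 3 exposes no pool, and it fails with probability at most $d^{-1/2}$.*

**Proof.** Put $y=2\kappa/\theta$. A block $B$ has load at most $\kappa$ when it is placed. By (5) and Markov's inequality, the event on which its move is conditioned has probability at least $1/2$.

The move completes at most $y\le\kappa/2$ pairs, and no new strays appear in Step 3. Hence $z$ lies in at most $\kappa$ sensitive pools. Its type is not $*$, so no pool becomes exposed.

Now fix another unplaced block $B'$. Let $A$ and $A'$ be the total weights, before and after the move, of the open pairs whose edge meets both $B$ and $B'$. The load of $B'$ changes by $A'-A$. We have $0\le A'\le y$. By (5), even after conditioning, $\mathbb E A'\le2A/\theta\le A/2$. Since $\exp(w)\le1+2w$ on $[0,1]$,

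$$
\mathbb E\exp\left(\frac{A'-A}{y}\right)\le\left(1+\frac Ay\right)\exp\left(-\frac Ay\right)\le1.
$$

Thus $\exp(\Phi_{B'}/y)$ is a supermartingale until $B'$ is placed or the step fails. At the start of Step 3 we have $\Phi_{B'}\le\kappa/4$. By the maximal inequality, this load ever exceeds $\kappa$ with probability at most

$$
\exp\left(-\frac{3\kappa}{4y}\right)=\exp\left(-\frac{3\theta}{8}\right)\le d^{-3/2}.
$$

There are at most $d$ blocks, so the lemma follows. ■

**Proof of Theorem 3.1(a).** With probability at least $4/5-d^{-1/2}$, Algorithm 1 places all vertices and Step 3 exposes no pool. Every pool exposed earlier belonged to a request and was masked in Step 2. So no pool is exposed at the end.

It remains to check injectivity. Every block is placed from a set $U$ of at least $\sqrt n$ items. A new vertex lands on the item of a given vertex from an earlier move with probability at most $n^{-1/2}$. Two given vertices of the same block share an item with probability equal to the number of types occurring in $U$ divided by $|U|$, which is at most $2n^{-3/8}$. The conditioning in Step 3 at most doubles these bounds. The probability of any coincidence is therefore $O(d^2n^{-3/8})=o(1)$, and the required injection exists. ■

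We can now determine the test complexity.

**Theorem 3.6.** *Fix $u\ge2$ and $\alpha>0$, let $d$ be large, and let $n\ge d^{8u+16}$ and $e\ge0$. Every $u$-hypergraph $H$ with $|H|\le d$ and $\|H\|\ge\alpha d^u$ satisfies*

$$
\frac{c}{\ln^{4u+3}d}\cdot\frac{(d\ln n+e)d^u}{m(H)}\le t(n,H,e)\le C\,\frac{(d\ln n+e)d^u}{m(H)}.
$$

**Proof.** Put each item in a pool independently with probability $1/(2d)$. Two copies have at most $2d$ vertices in all. The pool meets these vertices in exactly a given edge of their symmetric difference with probability at least $(2d)^{-u}/4$. These events are disjoint, and each implies separation. There are at most $n^{2d}$ pairs of copies, so Lemma 2.1 gives the upper bound.

For the lower bound, take copies $H_1,H_2$ attaining $m(H)$, and apply Theorem 3.1 with $D=H_1\triangle H_2$. Every injection maps $H_1,H_2$ to distinct copies. A correct algorithm must therefore have at least $2e+1$ exposed pools under every injection. Part (a) gives the term with $d\ln n$, and part (b) gives the term with $e$. ■

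**Corollary 3.7.** *Fix $u\ge2$, let $d$ be large, and let $n\ge d^{8u+16}$. The following hold up to a factor $O(\ln^{4u+3}d)$.*

(a) *For all but an $o(1)$ fraction of the $u$-hypergraphs on $d$ labelled vertices, $t(n,H,e)$ is $d^2\ln n+ed$.*

(b) *Let $u\le k\le d/2$. Obtain $H$ from the complete $u$-hypergraph on $d$ vertices by deleting all edges inside a $k$-set. Then $t(n,H,e)$ is $(d\ln n+e)d^u/k^{u-1}$.*

**Proof.** (a) We follow the asymmetry argument of Erdős and Rényi [8]. Choose each edge independently with probability $1/2$. With probability $1-o(1)$ all degrees are $\Theta(d^{u-1})$. Then $H$ is dense, and copies with different vertex sets differ in $\Omega(d^{u-1})$ edges. Moving one vertex to a new item shows that $m(H)=O(d^{u-1})$.

Let $\pi$ be a permutation moving $j\ge2$ vertices. It moves every $u$-set that includes some $v$ but not $\pi(v)$, and there are at least $j\binom{d-2}{u-1}/u$ such sets. Its cycles on $u$-sets therefore provide $\Omega(jd^{u-1})$ disjoint pairs $\{E,\pi(E)\}$. Each pair, independently with probability $1/2$, includes exactly one edge of $H$ and so contributes to $H\triangle\pi(H)$. Hence $\|H\triangle\pi(H)\|=\Omega(jd^{u-1})$, except with probability $\exp(-\Omega(jd^{u-1}))$. There are at most $d^j$ such permutations. A union bound gives $m(H)=\Theta(d^{u-1})$ with probability $1-o(1)$.

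(b) The hypergraph is dense. Two copies with the same vertices and different $k$-sets differ in at least $\binom{k-1}{u-1}$ edges. They differ in exactly twice that number when the $k$-sets share $k-1$ vertices. Copies with different vertex sets differ in at least the minimum degree, which is at least $\binom{d-k}{u-1}\ge\binom{k-1}{u-1}$. Thus $m(H)=\Theta(k^{u-1})$. ■

For nearly regular graphs we can drop the density assumption. In the sparse case the differing edges have few vertices, and the classical masking argument suffices.

**Theorem 3.8.** *Fix $\lambda\ge2$, let $d$ be large, and let $n\ge d^{32}$ and $e\ge0$. Let $H$ be a graph with $|H|=d$, $\|H\|=M$ and maximum degree $\Delta\le\lambda M/d$. Then*

$$
\frac{c}{\ln^{11}d}\cdot\frac{(d\ln n+e)M}{m(H)}\le t(n,H,e)\le C\,\frac{(d\ln n+e)M}{m(H)}.
$$

**Proof.** Write $m=m(H)$. We have $\Delta\le\lambda\sqrt M$, and moving one vertex shows that $m\le2\Delta$.

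For the upper bound, select items independently with probability $q=1/(16\lambda\sqrt M)$. Given that a pool contains a specified edge in which two copies differ, it contains another edge of either copy with probability at most $4\Delta q+2Mq^2\le1/2$. Lemma 2.1 applies with $\delta=mq^2/2$.

If $M\ge d^2/(100\lambda^2)$, the lower bound follows from Theorem 3.6. Assume otherwise, so that $\Delta\le d/(100\lambda)$. Take copies $H_1,H_2$ attaining $m$, and put $D=H_1\triangle H_2$. The vertices of $D$ meet at most $4\Delta^2\le M/25$ edges of $H_1$. All other edges of $H_1$ also belong to $H_2$.

Among these other edges, greedily choose a matching $F$ of size $f=\lfloor d/(8\lambda)\rfloor$. This is possible because its vertices meet at most $2f\Delta\le M/4$ edges. Let $G$ consist of the edges of $H_1$ that avoid the vertices of $D$ and $F$. Then $\|G\|\ge M/2$.

Let $N'\subseteq N$ have at least $n/2$ items, and place all vertices outside $F$ independently and uniformly on $N'$. By (2), a pool of density $q$ is exposed with probability at most

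$$
mq^2\exp\left(-\frac{Mq^2}{2+4\Delta q}\right)\le\frac mM\,\sup_{y\ge0}\,y^2\exp\left(-\frac{y^2}{2+4\lambda y}\right)\le\frac{C_1m}{M},
$$

where $C_1\ge1$ depends only on $\lambda$. So some injective placement exposes at most $2C_1tm/M$ pools. Placing $F$ cannot expose any more. Taking $N'=N$, we find that a correct algorithm has $2e+1\le2C_1tm/M$.

Finally, suppose that $t\le f\kappa M/(4C_1m)$. Then $t\le d^3\kappa$, so we may take $N'$ from Lemma 2.2. At most $f\kappa/2$ pools are exposed. Group them according to an edge of $D$ that they contain, and split the groups into requests of size at most $\kappa$. There are at most $m+f/2\le f$ requests. For each request, place a different edge of $F$ on two unused common items of its pools. Place the rest of $F$ on any unused items. No pool is now exposed, so the algorithm is incorrect. Hence $t=\Omega(d\kappa M/m)$, which completes the proof. ■

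## 4. The general case

Theorem 3.1 assumes no relation between $D$ and the hypergraphs $H_1,H_2$. This allows us to treat arbitrary outcomes as well.

A *rule* is a pair $(H,L)$ of hypergraphs on $N$ with at most $d$ vertices in all, where $H$ is a $u$-hypergraph and every edge of $H$ includes an edge of $L$. A pool is positive if it contains an edge of $H$, and negative if it contains no edge of $L$. Otherwise its outcome is arbitrary. The rule is *$\alpha$-dense* if $\|H\|\ge\alpha d^u$. In the threshold model, $H$ consists of the $u$-subsets of $P$ and $L$ consists of its $(l+1)$-subsets.

A pool *separates* two rules if it must be positive under one and negative under the other. An algorithm *tells two rules apart* if no outcome vector is consistent with both, allowing $e$ errors for each. This holds exactly when at least $2e+1$ pools separate them. Indeed, every other pool has an outcome allowed by both rules, and $2e$ disagreements can be divided between the two.

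For rules $(H_1,L_1)$ and $(H_2,L_2)$, let $D$ consist of the edges of $H_1$ that include no edge of $L_2$, together with the edges of $H_2$ that include no edge of $L_1$. Their *distance* is $\|D\|$. When $L_i=H_i$ for $i=1,2$, this is the distance used in Section 3.

**Theorem 4.1.** *Fix $u\ge2$ and $\alpha>0$, let $d$ be large, and let $n\ge d^{8u+16}$ and $e\ge0$. Let $\mathcal Q$ be a nonempty family of at most $n^{2d}$ pairs of $\alpha$-dense rules, closed under permutations of $N$. Suppose that the least distance of a pair in $\mathcal Q$ is $m\ge1$. Then the least number $t$ of nonadaptive tests that tell apart every pair in $\mathcal Q$ satisfies*

$$
\frac{c}{\ln^{4u+3}d}\cdot\frac{(d\ln n+e)d^u}{m}\le t\le C\,\frac{(d\ln n+e)d^u}{m}.
$$

**Proof.** A pool that meets the vertices of two rules in exactly an edge of $D$ separates them. The upper bound follows as in Theorem 3.6.

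For the lower bound, take a pair at distance $m$, and let $V$ be the set of its vertices. Every injection $V\to N$ extends to a permutation of $N$, so it maps the pair to a member of $\mathcal Q$. Suppose that a pool contains an edge $E$ of $H_1$ and no edge of $L_2$. Then $E\in D$ and the pool contains no edge of $H_2$, so the pool is exposed. The same holds with the indices interchanged. Thus every injection must leave at least $2e+1$ pools exposed, and Theorem 3.1 applies. ■

We finish by returning to the threshold model. Suppose that an algorithm tells apart all admissible sets $P,Q$ with $|P\setminus Q|\ge k$. Then any admissible set consistent with its outcomes has fewer than $k$ false positives and fewer than $k$ false negatives. The case $k=g+1$ of the next result recovers the exponent $g+2$ of Cheraghchi [5].

**Corollary 4.2.** *Fix thresholds $0\le l<u$ with $u\ge2$, and put $g=u-l-1$. Let $d$ be large, $n\ge d^{8u+16}$, $e\ge0$ and $g+1\le k\le d/4$. Up to a factor $O(\ln^{4u+3}d)$, the least number of nonadaptive threshold tests that tell apart all sets $P,Q$ with $d/2\le|P|,|Q|\le d$ and $|P\setminus Q|\ge k$ is*

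$$
(d\ln n+e)\left(\frac dk\right)^{g+1}.
$$

**Proof.** These rules are $\alpha$-dense for some $\alpha$ depending only on $u$, and there are at most $n^{2d}$ pairs. Fix a $k$-set $A\subseteq P\setminus Q$. Any $g+1$ items of $A$, together with any $l$ items of $P\setminus A$, form an edge of $D$. Since $|P\setminus A|\ge d/4$, the distance is $\Omega(k^{g+1}d^l)$.

If $|P|=d$ and $Q=P\setminus A$, every edge of $D$ has at least $g+1$ items in $A$. The distance is then at most $\binom{k}{g+1}d^l$. Hence $m=\Theta(k^{g+1}d^l)$, and Theorem 4.1 gives the result. ■
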